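# Median Lagrangian Recursions for Stochastic Reachability with Dimension-Free Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleason, Vinod and Oishi bound the stochastic reach set of a target tube from inside and outside by two set recursions, and tighten the bounds by combining runs made with different disturbance sets. We ask what is computed when all disturbance sets are combined after every step. The two recursions then coincide, and at probability level $1/2$ they give a single *median reach set*. Suppose the dynamics are nonexpansive in the Euclidean norm and the additive noise is Gaussian with covariance at most $\sigma^2I$. We prove that over $N$ steps this set determines every stochastic reach set with level in $(\varepsilon,1-\varepsilon]$, up to inflating or deflating the tube by $\sigma\sqrt{2N\log(2/\varepsilon)}$. The margin is independent of the dimension, needs neither linearity nor convexity, and is asymptotically optimal as $\varepsilon\to0$. We also treat general Lipschitz constants, a version built from sampled disturbances and, for nonexpansive dynamics, symmetric noise with a Cheeger inequality and finite Fisher information.

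## 1 Introduction

The stochastic reach set of a target tube consists of the initial states from which some feedback policy keeps the state in the tube with a prescribed probability. Dynamic programming characterizes this set [3, 4], but propagates a whole value function to do so. Lagrangian methods propagate one set per time step, following the robust recursion of Bertsekas and Rhodes [5].

Gleason, Vinod and Oishi [1, 2] brought these methods to the stochastic problem. For level $\alpha$ and horizon $N$, they obtain an underapproximation by eroding with a disturbance set of probability $\alpha^{1/N}$, and an overapproximation by dilating with one of probability $(1-\alpha)^{1/N}$. They then run each recursion with several sets and take unions or intersections of the results [1, Sec. 5]. No bound on the remaining gap is given. Polytopic underapproximations for convex problems appear in [6].

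For nonlinear systems, the closest quantitative result we know is the set-erosion method of Liu, Jafarpour and Chen [7, 8]. It certifies the stochastic system by verifying the noise-free system on a deflated tube. For nonexpansive dynamics in $\mathbb R^n$ and failure probability $\varepsilon$, the deflation has order $\sigma\sqrt{N(n+\log(1/\varepsilon))}$. This method covers all sub-Gaussian noise, and the dependence on $n$ is unavoidable when the reference is the noise-free trajectory [9].

In this paper we change the order of operations in [1]: the union or intersection over disturbance sets is taken after each step and passed to the next. The two recursions then become the same, and the useful probability level is $1/2$. Multiplying one-step probabilities would guarantee only $2^{-N}$ at this level. Since a median differs from a mean, one might also expect a bias of order $\sigma N$. We show that the error for Gaussian noise is that of a *scalar* linear system. This removes $n$ from the margin above, for both the under- and the overapproximation, at the price of a more expensive set operation.

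Several ingredients are classical. Median filters are unions of erosions and intersections of dilations [10, 11]. With identity dynamics, isotropic Gaussian noise and no intermediate constraints, our recursion is the Merriman–Bence–Osher scheme for mean curvature flow [12, 13]. Our use of the distance to the evolving set is suggested by the heat inequality that this distance satisfies under that flow [14]. Sampled medians were used to approximate the flow in [15].

Section 2 formulates the problems. Section 3 introduces the recursion and a comparison lemma. Sections 4 and 5 treat Gaussian and non-Gaussian disturbances. Section 6 concerns finitely many disturbances, Section 7 gives examples, and Section 8 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, $\operatorname{dist}$ for the distance to a set, and $t_+=\max(t,0)$. The Minkowski sum is $\oplus$, and $S\ominus\mathcal E=\{y:y+\mathcal E\subseteq S\}$. The variables $Z,Z_0,Z_1,\dots$ are independent standard normals with distribution function $\Phi$.

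### 2.1 Gaussian measure

Let $g\sim\mathcal N(0,I_n)$, and let $S$ be a Borel set with $\mathbb P(g\in S)\ge\Phi(b)$.

- **(P1)** *Isoperimetry* (Borell, Sudakov–Tsirelson; see [16]): $\mathbb P(g\in S\oplus t\mathcal B)\ge\Phi(b+t)$ for $t\ge0$.
- **(P2)** *Shift inequality* (a form of the Neyman–Pearson lemma [17]): $\mathbb P(g+v\in S)\ge\Phi(b-|v|)$ for $v\in\mathbb R^n$.

### 2.2 System description

Consider
$$x_{k+1}=f_k(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U,\quad 0\le k<N,\tag{1}$$
where the $w_k$ are independent copies of a random vector $w$ with a density. The following holds throughout.

**Assumption 1.** The set $\mathcal U$ is nonempty and compact, each $f_k$ is continuous, and for some $L>0$,
$$|f_k(x,u)-f_k(z,u)|\le L|x-z|\qquad\text{for all }x,z,u,k.$$

The dynamics are *nonexpansive* if $L\le1$. We put $s_0=0$ and $s_k^2=\sum_{j=0}^{k-1}L^{2j}$. Weighted Euclidean norms are covered by a change of coordinates.

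### 2.3 Stochastic reachability of a target tube

A target tube $\mathscr T=[\mathcal T_0,\dots,\mathcal T_N]$ is a sequence of closed sets. The largest probability of remaining in it is $V_0(x;\mathscr T)$, where [3, 4]
$$V_N=\mathbf 1_{\mathcal T_N},\qquad V_k(x)=\mathbf 1_{\mathcal T_k}(x)\max_{u\in\mathcal U}\mathbb E\,V_{k+1}(f_k(x,u)+w).\tag{2}$$
The expectation is continuous in $(x,u)$ because $w$ has a density. The stochastic reach set is $\mathcal L(\mathscr T,\alpha)=\{x:V_0(x;\mathscr T)\ge\alpha\}$.

Let $\mathscr R_k(S)=\{x:f_k(x,u)\in S\text{ for some }u\in\mathcal U\}$. The disturbance minimal and maximal reach sets of [1] start from $\mathcal T_N$ and satisfy
$$\mathrm{Reach}^\flat_k=\mathcal T_k\cap\mathscr R_k(\mathrm{Reach}^\flat_{k+1}\ominus\mathcal E),\qquad \mathrm{Reach}^\sharp_k=\mathcal T_k\cap\mathscr R_k\big(\mathrm{Reach}^\sharp_{k+1}\oplus(-\mathcal O)\big).\tag{3}$$

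### 2.4 Problem statements

For nonnegative $r=(r_0,\dots,r_N)$, let $\mathscr T\oplus r$ and $\mathscr T\ominus r$ be the tubes with sets $\mathcal T_k\oplus r_k\mathcal B$ and $\mathcal T_k\ominus r_k\mathcal B$. Fix $\varepsilon\in(0,1/2)$. A set $\mathcal M$ *decides $\mathscr T$ with margin $r$* if
$$x\in\mathcal M\ \Rightarrow\ V_0(x;\mathscr T\oplus r)\ge1-\varepsilon,\qquad x\notin\mathcal M\ \Rightarrow\ V_0(x;\mathscr T\ominus r)\le\varepsilon.\tag{4}$$

**Problem 1.** Identify the recursions obtained from (3) by combining, after every step, all disturbance sets above a given probability.

**Problem 2.** Find the margin with which the resulting set decides the tube.

**Problem 3.** Obtain a comparable margin from finitely many disturbances.

## 3 A recursion with all disturbance sets

### 3.1 The two recursions meet

For $p\in(0,1)$ and closed $S$, let $Q_p(S)=\{y:\mathbb P(y+w\in S)\ge p\}$. The following instance of Matheron's representation [10, 11] answers Problem 1.

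**Proposition 1.** With $\mathcal E$ and $\mathcal O$ ranging over Borel sets,
$$\bigcup_{\mathbb P(w\in\mathcal E)\ge p}(S\ominus\mathcal E)\;=\;Q_p(S)\;=\bigcap_{\mathbb P(w\in\mathcal O)>1-p}\big(S\oplus(-\mathcal O)\big).\tag{5}$$

*Proof.* We have $y\in S\ominus\mathcal E$ exactly when $\mathcal E\subseteq S-y$. An admissible such $\mathcal E$ exists exactly when $y\in Q_p(S)$. Likewise, $y\notin S\oplus(-\mathcal O)$ exactly when $\mathcal O\subseteq(S-y)^c$. An admissible such $\mathcal O$ exists exactly when $y\notin Q_p(S)$. ∎

Both recursions therefore become
$$\mathcal M^p_N=\mathcal T_N,\qquad\mathcal M^p_k=\mathcal T_k\cap\mathscr R_k\big(Q_p(\mathcal M^p_{k+1})\big).\tag{6}$$
These sets are closed by continuity and the compactness of $\mathcal U$. We call $\mathrm{Med}(\mathscr T)=\mathcal M_0^{1/2}$ the *median reach set*.

### 3.2 A comparison lemma

To cover inexact computation, let $\kappa\ge0$. Closed sets $\mathcal M_k$ form a *$(p,\kappa)$-recursion* if $\mathcal M_N=\mathcal T_N$ and $\mathcal M_k=\mathcal T_k\cap\mathscr R_k(Y_k)$, where for every $y\in f_k(\mathcal T_k\times\mathcal U)$,
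$$\begin{aligned}y\in Y_k&\ \Rightarrow\ \mathbb P(y+w\in\mathcal M_{k+1}\oplus\kappa\mathcal B)\ge p,\\ y\notin Y_k&\ \Rightarrow\ \mathbb P(y+w\in\mathcal M_{k+1}^c\oplus\kappa\mathcal B)>1-p.\end{aligned}\tag{7}$$
Thus (6) is a $(p,0)$-recursion. Put $c_0=0$ and $c_{k+1}=Lc_k+\kappa$.

We call nondecreasing functions $G_0,\dots,G_N:[0,\infty)\to[0,\infty)$ a *$q$-certificate for $r$* if:

- **(G1)** $G_k(d)\ge1$ for $d>r_k$.
- **(G2)** $\mathbb E\,G_{k+1}(\operatorname{dist}(w+\theta,S))\le G_k(d)$ whenever $k<N$, $d\le r_k$, $|\theta|\le Ld$, and $S$ is closed with $\mathbb P(w\in S)\ge q$.

**Lemma 1.** Let $(\mathcal M_k)$ be a $(p,\kappa)$-recursion and $(G_k)$ a $q$-certificate for $r$.

(a) If $q=p$ and $x\in\mathcal M_0$, then $V_0(x;\mathscr T\oplus(r+c))\ge1-G_0(0)$.

(b) If $q=1-p$ and $x\notin\mathcal M_0$, then $V_0(x;\mathscr T\ominus(r+c))\le G_0(0)$.

*Proof.* (a) Let $V_k$ refer to the inflated tube. We show by backward induction that, for $d\ge0$,
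$$z\in\mathcal M_k,\quad|x-z|\le c_k+d\quad\Longrightarrow\quad1-V_k(x)\le G_k(d).$$
By (G1) we may assume $d\le r_k$. Then $x$ lies in the inflated target set, which settles $k=N$.

For $k<N$, choose $u$ with $y=f_k(z,u)\in Y_k$. Write $f_k(x,u)=y+\theta+\zeta$ with $|\theta|\le Ld$ and $|\zeta|\le Lc_k$. The closed set $S=(\mathcal M_{k+1}\oplus\kappa\mathcal B)-y$ has probability at least $p$. For each value of $w$, a point of $S$ nearest to $w+\theta$ gives some $z'\in\mathcal M_{k+1}$ with
$$|f_k(x,u)+w-z'|\le c_{k+1}+\operatorname{dist}(w+\theta,S).$$
By (2), the induction hypothesis and (G2),
$$1-V_k(x)\le\mathbb E\,G_{k+1}(\operatorname{dist}(w+\theta,S))\le G_k(d).$$
Taking $k=0$, $z=x$ and $d=0$ gives (a).

(b) Let $V_k$ refer to the deflated tube. We show that $z\notin\mathcal M_k$ and $|x-z|\le c_k+d$ imply $V_k(x)\le G_k(d)$. We may assume that $d\le r_k$ and that $x$ lies in the deflated target set. Then $z\in\mathcal T_k\setminus\mathcal M_k$. Hence $k<N$, and $y=f_k(z,u)\notin Y_k$ for every $u$.

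Fix $u$. By (7) and inner regularity, $(\mathcal M_{k+1}^c\oplus\kappa\mathcal B)-y$ contains a compact set $S$ of probability at least $1-p$. The construction in (a) now gives $z'\notin\mathcal M_{k+1}$ with the same distance bound. Hence $\mathbb E\,V_{k+1}(f_k(x,u)+w)\le G_k(d)$. Maximizing over $u$ completes the induction. ∎

The control used in (a) is simple: apply an input that is admissible for a nearest point of $\mathcal M_k$.

## 4 Approximations for Gaussian disturbances

### 4.1 Under- and overapproximation by the median reach set

The main result answers Problem 2. Its proof is given in Section 4.3.

**Theorem 1.** Under Assumption 1, let $w\sim\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2I_n$. For every target tube, $\mathrm{Med}(\mathscr T)$ decides $\mathscr T$ with either of the margins
$$r_k=\sigma L^{k-N}s_N\sqrt{2\log(2/\varepsilon)},\tag{8}$$
$$r_k=\sigma s_k\sqrt{2\log(2N/\varepsilon)}.\tag{9}$$
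The set $\mathcal M_0$ of any $(1/2,\kappa)$-recursion decides $\mathscr T$ with margin $r+c$.

For $L=1$, margin (8) equals $\sigma\sqrt{2N\log(2/\varepsilon)}$. For $L<1$, margin (9) is at most $\sigma\sqrt{2\log(2N/\varepsilon)/(1-L^2)}$.

**Corollary 1.** In the setting of Theorem 1, for every $\alpha\in(\varepsilon,1-\varepsilon]$,
$$\mathcal L(\mathscr T\ominus2r,\alpha)\subseteq\mathrm{Med}(\mathscr T\ominus r)\subseteq\mathcal L(\mathscr T,\alpha)\subseteq\mathrm{Med}(\mathscr T\oplus r)\subseteq\mathcal L(\mathscr T\oplus2r,\alpha).\tag{10}$$

*Proof.* Apply (4) to the tubes $\mathscr T\ominus r$ and $\mathscr T\oplus r$. Then use $(\mathscr T\ominus r)\oplus r\subseteq\mathscr T\subseteq(\mathscr T\oplus r)\ominus r$ and the monotonicity of $V_0$ in the tube. ∎

The two middle inclusions are the approximations. The outer two bound their conservatism.

**Remark 1.** No choice of a single set does much better. Take $n=1$, $w\sim\mathcal N(0,\sigma^2)$, $f_k(x,u)=Lx$, $\mathcal T_N=(-\infty,0]$ and $\mathcal T_k=\mathbb R$ for $k<N$. At $x=0$, the two values in (4) are $\Phi(\pm r_N/(\sigma s_N))$. Whether or not $0\in\mathcal M$, (4) forces
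$$r_N\ge\sigma s_N\Phi^{-1}(1-\varepsilon).$$
The ratio of this bound to the terminal margin in (8) tends to one as $\varepsilon\to0$.

### 4.2 Isotropic disturbances and arbitrary levels

The next lemma is the reason that no bias accumulates. Isoperimetry limits how much the distance to a set can grow, and the shift inequality gives it a matching chance to shrink.

**Lemma 2.** Let $w\sim\mathcal N(0,\sigma^2I_n)$, and let $S$ be closed with $\mathbb P(w\in S)\ge\Phi(b)$. For every $\theta$, the variable $\operatorname{dist}(w+\theta,S)$ is stochastically dominated by $(|\theta|+\sigma(Z-b))_+$.

*Proof.* By scaling, let $\sigma=1$. For $t\ge0$ we must show
$$\mathbb P(\operatorname{dist}(w+\theta,S)\le t)\ge\Phi(b+t-|\theta|).$$
If $t\ge|\theta|$, the event contains $\{w\in S\oplus(t-|\theta|)\mathcal B\}$, and (P1) applies. If $t<|\theta|$, put $v=(1-t/|\theta|)\theta$. Since $|\theta-v|=t$, the event contains $\{w+v\in S\}$. Since $|v|=|\theta|-t$, (P2) applies. ∎

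Define a reflected scalar process and its survival probability by
$$D_0=0,\qquad D_{k+1}=(LD_k+\sigma(Z_k-b))_+,\qquad\Pi(b,r)=\mathbb P(D_k\le r_k\text{ for all }k\le N).$$

**Theorem 2.** Under Assumption 1, let $w\sim\mathcal N(0,\sigma^2I_n)$ and $p=\Phi(b)$. Then
$$x\in\mathcal M_0^p\ \Rightarrow\ V_0(x;\mathscr T\oplus r)\ge\Pi(b,r),\qquad x\notin\mathcal M_0^p\ \Rightarrow\ V_0(x;\mathscr T\ominus r)\le1-\Pi(-b,r).$$
For every $N,L,\sigma,b$ and $r$, the first bound is attained by a scalar system.

*Proof.* Let $G_k(d)$ be the probability that the process started from $D_k=d$ has $D_j>r_j$ for some $j\in[k,N]$. This function is nondecreasing and satisfies (G1). For $k<N$ and $d\le r_k$,
$$G_k(d)=\mathbb E\,G_{k+1}\big((Ld+\sigma(Z-b))_+\big),$$
so Lemma 2 gives (G2) with $q=\Phi(b)$. Lemma 1(a) gives the first bound. Replacing $b$ by $-b$ in the certificate and using Lemma 1(b) gives the second.

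For equality, take $f_k(x,u)=Lx_+-\sigma b$ and $\mathcal T_k=(-\infty,0]$. Then $Q_p(\mathcal T_k)=(-\infty,-\sigma b]$, so $\mathcal M_k^p=(-\infty,0]$. From $x_0=0$, the process $(x_k)_+$ has the law of $D_k$. ∎

Since $\Pi(b,0)=p^N$, the case $r=0$ gives the bounds $p^N$ and $1-(1-p)^N$. These produce the levels $\alpha^{1/N}$ and $(1-\alpha)^{1/N}$ of [1]. For isotropic Gaussian noise, the guarantees of [1] are thus the zero-margin end of the family in Theorem 2.

### 4.3 Proof of Theorem 1

For a general covariance we use the hyperbolic cosine of the distance, as in Pinelis's martingale inequalities [18].

**Lemma 3.** Let $w$ be as in Theorem 1, and let $S$ be closed with $\mathbb P(w\in S)\ge1/2$. For all $\theta$ and all $\lambda\ge0$,
$$\mathbb E\cosh\big(\lambda\operatorname{dist}(w+\theta,S)\big)\le e^{\lambda^2\sigma^2/2}\cosh(\lambda|\theta|).\tag{11}$$

*Proof.* By scaling, let $\sigma=1$. Write $w=Cg$ with $C=\Sigma^{1/2}$ and $g\sim\mathcal N(0,I_n)$. Since $\|C\|\le1$, the number $a^2=|\theta|^2-|C\theta|^2$ is nonnegative. For $z\in C^{-1}S$ and $\xi=g-z$,
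$$|w+\theta-Cz|^2=|\theta+C\xi|^2\le|\theta|^2+2\langle C\theta,\xi\rangle+|\xi|^2=a^2+|g+C\theta-z|^2.$$
Therefore $\operatorname{dist}(w+\theta,S)^2\le a^2+\operatorname{dist}(g+C\theta,C^{-1}S)^2$.

The function $F(y)=\cosh(\lambda\sqrt{a^2+y^2})$ is smooth, even, and nondecreasing on $[0,\infty)$. By Lemma 2 with $b=0$, the left side of (11) is at most $\mathbb E\,F(|C\theta|+Z)$. With $\rho=\sqrt{a^2+y^2}$, the inequality $\sinh t\le t\cosh t$ for $t\ge0$ gives
$$F''(y)=\lambda^2\cosh(\lambda\rho)\frac{y^2}{\rho^2}+\lambda\sinh(\lambda\rho)\frac{a^2}{\rho^3}\le\lambda^2F(y).$$
By the heat equation, $\Lambda(t)=\mathbb E\,F(|C\theta|+\sqrt t\,Z)$ satisfies $\Lambda'\le\lambda^2\Lambda/2$. Since $\Lambda(0)=\cosh(\lambda|\theta|)$, (11) follows. ∎

*Proof of Theorem 1.* Let $\ell>0$, $1\le j\le N$ and $0<\lambda_j\le\ell/(\sigma s_j)$. Put $G_k^j=0$ for $k>j$, and
$$G^j_k(d)=2\exp\!\Big(-\ell^2+\tfrac12\lambda_j^2\sigma^2s_{j-k}^2\Big)\cosh(\lambda_jL^{j-k}d)\qquad\text{for }k\le j.$$
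For $k<j$, apply (11) with $\lambda=\lambda_jL^{j-k-1}$ and use $s_{i+1}^2=s_i^2+L^{2i}$. This gives (G2) with $q=1/2$. For $k\ge j$, (G2) is trivial. Moreover,
$$G^j_0(0)\le2e^{-\ell^2/2},\qquad G^j_k(d)\ge1\quad\text{if }k\le j\text{ and }d\ge L^{k-j}\ell^2/\lambda_j.\tag{12}$$

Now choose $\lambda_j=\ell/(\sigma s_j)$. For (8), take $\ell^2=2\log(2/\varepsilon)$ and $G_k=G_k^N$. For (9), take $\ell^2=2\log(2N/\varepsilon)$ and $G_k=\sum_jG_k^j$, and add $\mathbf 1_{\{d>0\}}$ to $G_0$. By (12), each choice is a $1/2$-certificate with $G_0(0)\le\varepsilon$. Both parts of Lemma 1 apply. ∎

## 5 Approximations for non-Gaussian disturbances

Lemma 2 relies on half-spaces being extremal in both (P1) and (P2). The cancellation survives without this coincidence, but it needs a different proof.

**Assumption 2.** The density $\psi$ of $w$ is positive and locally Lipschitz, and there are constants $h,J>0$ such that:

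1. *(Cheeger inequality)* For every Borel set $A$,
$$\liminf_{t\downarrow0}t^{-1}\,\mathbb P\big(w\in(A\oplus t\mathcal B)\setminus A\big)\ge h\min\{\mathbb P(w\in A),\mathbb P(w\notin A)\}.$$
2. *(Fisher information)* $\mathbb E(\partial_e\log\psi(w))^2\le J$ for every unit vector $e$.
3. *(Balance)* $\mathbb Ew=0$, and $\mathbb P(\langle e,w\rangle\le0)=1/2$ for every unit vector $e$.

Balance holds when $\psi$ is even. For i.i.d. centered Laplace or logistic coordinates, $J$ is that of one coordinate, and $h$ can be taken independent of $n$ by the theorem of Bobkov and Houdré [19].

**Theorem 3.** Let Assumptions 1 and 2 hold with $L\le1$. Put $K=1+2\sqrt J/h$ and $\tau=7K/h$. Then $\mathrm{Med}(\mathscr T)$ decides every target tube $\mathscr T$, and (10) holds, with either of the margins
$$r_k=\max\{\tau\sqrt N\,\ell,\ 2\ell^2/h\},\qquad\ell^2=2\log(2/\varepsilon),$$
$$r_k=\max\{\tau s_k\ell,\ 2\ell^2/h\},\qquad\ell^2=2\log(2N/\varepsilon).$$

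We use three standard consequences of the Cheeger inequality [16, 19, 20].

- **(P3)** If $S$ is closed and $\mathbb P(w\in S)\ge1/2$, then $\mathbb P(\operatorname{dist}(w,S)>t)\le\frac12e^{-ht}$ for $t\ge0$.
- **(P4)** $\operatorname{Var}\phi(w)\le4h^{-2}\,\mathbb E|\nabla\phi(w)|^2$ for Lipschitz $\phi$.
- **(P5)** For $1$-Lipschitz $\phi$ and $|\lambda|\le h/2$,
$$\mathbb E\,e^{\lambda(\phi-\mathbb E\phi)}\le\prod_{i\ge0}\big(1-4^{-i}\lambda^2/h^2\big)^{-2^i}\le e^{4\lambda^2/h^2}.$$

The idea of the next lemma is as follows. If the distance function is nearly affine, balance makes its mean and median nearly equal. If it is not, moving the point along a fixed direction increases the distance at less than unit speed, and this compensates for the difference.

**Lemma 4.** Under Assumption 2, if $S$ is closed and $\mathbb P(w\in S)\ge1/2$, then for all $\theta$,
$$\big(\mathbb E\operatorname{dist}(w+\theta,S)\big)^2\le|\theta|^2+29K^2/h^2.$$

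*Proof.* Fix a unit vector $e$. For $t\ge0$, let
$$\phi_t(w)=\operatorname{dist}(w+te,S)-t,\qquad\mu(t)=\mathbb E\,\phi_t(w).$$
The function $\mu$ is Lipschitz and nonincreasing, and $\mu(0)\le1/(2h)$ by (P3). Rademacher's theorem and dominated convergence give $\mu'(t)=\mathbb E\,\partial_e\phi_t-1$.

Fix $t$ with $\mu=\mu(t)>0$. Put $a(w)=\mu+\langle e,w\rangle$ and $g=\phi_t-a$, so that $\mathbb Eg=0$. Since $|\nabla\phi_t|\le1$,
$$\eta^2:=\mathbb E|\nabla g|^2=\mathbb E|\nabla\phi_t-e|^2\le-2\mu'(t).\tag{13}$$

Let $v=\min(\phi_t,0)-\min(a,0)$, so that $|v|\le|g|$. The gradient of a Lipschitz function vanishes almost everywhere on a level set. Hence, almost everywhere,
$$\partial_ev=\mathbf 1_{\{\phi_t\le0\}}(1+\partial_eg)-\mathbf 1_{\{a\le0\}}.$$
The function $v\psi$ is locally Lipschitz, and both it and $\partial_e(v\psi)$ are integrable. Integration by parts, Cauchy–Schwarz and (P4) give
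$$\mathbb E\,\partial_ev=-\mathbb E[v\,\partial_e\log\psi]\le\sqrt{J\,\mathbb Eg^2}\le2\sqrt J\,\eta/h.$$
Since $\mathbb E|\partial_eg|\le\eta$, we obtain
$$\mathbb P(\phi_t\le0)-\mathbb P(a\le0)\le K\eta.\tag{14}$$

We have $\phi_t\le0$ on $S$, so the first probability is at least $1/2$. By balance and (P3), applied to the half-space $\{\langle e,w\rangle\ge0\}$, the second is at most $\frac12e^{-h\mu}$. Because $h\mu\le1/2$, the left side of (14) is at least $3h\mu/8$. With (13), this yields
$$\mu'(t)\le-\frac{9h^2}{128K^2}\,\mu(t)^2\qquad\text{whenever }\mu(t)>0.$$

If $\mu(t)>0$, then $\mu$ is positive on $[0,t]$, and integrating $(1/\mu)'$ gives $t\mu(t)\le128K^2/(9h^2)$. Therefore
$$(t+\mu(t))^2\le t^2+\frac{256K^2}{9h^2}+\frac1{4h^2}\le t^2+\frac{29K^2}{h^2}.$$
If $\mu(t)\le0$, the same bound follows from $0\le t+\mu(t)\le t$. Finally, choose $t$ and $e$ with $\theta=te$. ∎

*Proof of Theorem 3.* Let $X=\operatorname{dist}(w+\theta,S)$ with $S$ as in Lemma 4, and let $0\le\lambda\le h/2$. By (P5) at $\pm\lambda$,
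$$\mathbb E\cosh(\lambda X)\le e^{4\lambda^2/h^2}\cosh(\lambda\,\mathbb EX).$$
The function $y\mapsto\log\cosh\sqrt y$ is increasing with derivative at most $1/2$. So Lemma 4 gives
$$\cosh(\lambda\,\mathbb EX)\le e^{29\lambda^2K^2/(2h^2)}\cosh(\lambda|\theta|).$$
Since $8+29K^2\le49K^2$, inequality (11) holds with $\tau$ in place of $\sigma$ for all $\lambda\in[0,h/2]$.

Repeat the proof of Theorem 1 with $\tau$ in place of $\sigma$ and $\lambda_j=\min\{\ell/(\tau s_j),h/2\}$. As $L\le1$, only values $\lambda\le h/2$ occur. The margins follow from (12), where for the first we take $L=1$. The proof of Corollary 1 is unchanged. ∎

## 6 Computation with finitely many disturbances

### 6.1 A sampled recursion

The operator $Q_{1/2}$ can be replaced by a majority vote among translates. This answers Problem 3.

**Algorithm 1.** Fix an odd integer $m$ and set $\widehat{\mathcal M}_N=\mathcal T_N$. For $k=N-1,\dots,0$:

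1. Draw fresh independent samples $w^1,\dots,w^m$ of $w$.
2. Let $Y_k$ be the set of points lying in more than half of the sets $\widehat{\mathcal M}_{k+1}-w^i$.
3. Set $\widehat{\mathcal M}_k=\mathcal T_k\cap\mathscr R_k(Y_k)$.

**Theorem 4.** In the setting of Theorem 1, fix a tube for which each $f_k(\mathcal T_k\times\mathcal U)$ lies in a ball of radius $R$. Let $0<\kappa\le3\sigma$, $\beta\in(0,1)$ and
$$m\ge\frac{41\sigma^2}{\kappa^2}\Big(n\log\Big(1+\frac{6R}{\kappa}\Big)+\log\frac{2N}{\beta}\Big).$$
With probability at least $1-\beta$, the set $\widehat{\mathcal M}_0$ decides $\mathscr T$ with margin $r+c$, where $r$ is (8) or (9).

*Proof.* All the sets $\widehat{\mathcal M}_k$ are closed. By Theorem 1 it suffices to verify (7) with $p=1/2$.

At step $k$, condition on the samples already drawn, and let $A$ be $\widehat{\mathcal M}_{k+1}$ or its complement. Take a $\kappa/3$-net of the ball with at most $(1+6R/\kappa)^n$ points. For a net point $y_0$, consider the event $\{y_0+w\in A\oplus\frac\kappa3\mathcal B\}$. By Hoeffding's inequality, its sample frequency exceeds its probability by $\kappa/(9\sigma)$ or more with probability at most $e^{-2m\kappa^2/(81\sigma^2)}$. By a union bound, with probability at least $1-\beta$ this occurs for no $k$, $y_0$ or $A$.

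Given $y$ in the ball, let $A=\widehat{\mathcal M}_{k+1}$ if $y\in Y_k$, and let $A$ be its complement otherwise. Since $m$ is odd, more than half of the points $y+w^i$ lie in $A$. For a net point $y_0$ within $\kappa/3$ of $y$, it follows that
$$\mathbb P\big(y_0+w\in A\oplus\tfrac\kappa3\mathcal B\big)>\tfrac12-\tfrac{\kappa}{9\sigma}\ge\Phi\big(-\tfrac{\kappa}{3\sigma}\big).$$
The last step uses $\Phi(t)-\frac12\ge t/3$ on $[0,1]$. By (P1) and $\|\Sigma^{1/2}\|\le\sigma$, dilating by a further $\kappa/3$ raises the probability above $1/2$. Replacing $y_0$ by $y$ costs another $\kappa/3$. Hence $\mathbb P(y+w\in A\oplus\kappa\mathcal B)>1/2$. ∎

For $L\le1$, the choice $\kappa=\sigma/\sqrt N$ adds at most $\sigma\sqrt N$ to the margin. Up to logarithms, it uses $O(nN)$ translates per step.

### 6.2 Computational challenges

Theorem 4 counts translates. It does not bound the size of a representation of $\widehat{\mathcal M}_k$, and we make no claim about running time. Written as in (5), the majority vote is a union of exponentially many erosions. A short list of disturbance sets cannot work for all tubes, even over one step.

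**Proposition 2.** Let $N=1$, $f_0(x,u)=x$, $\mathcal T_0=\mathbb R^n$ and $w\sim\mathcal N(0,I_n)$. Suppose $\mathcal E_1,\dots,\mathcal E_M$ are nonempty sets such that, for every closed $\mathcal T_1$, the set $\bigcup_i(\mathcal T_1\ominus\mathcal E_i)$ decides the tube with margin $r_1=\rho$. Then
$$M\ge\Big(\frac{\sqrt{n-1}}{2\rho+1}\Big)^n.$$

*Proof.* For a unit vector $e$, take $\mathcal T_1=\{x:\langle e,x\rangle\le\rho\}$. Then $V_0(0;\mathscr T\ominus r)=1/2>\varepsilon$, so some $\mathcal E_i$ lies in $\mathcal T_1$. Thus the closed sets $\Theta_i=\{e:|e|=1,\ \sup_{v\in\mathcal E_i}\langle e,v\rangle\le\rho\}$ cover the sphere. Choose one with normalized measure at least $1/M$.

The convex hull of $\Theta_i\cup\{0\}$ has volume at least $\operatorname{vol}(\mathcal B)/M$. Let $H$ be its support function. Urysohn's inequality [21] says that balls minimize mean width at given volume, so
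$$\mathbb EH(w)\ge M^{-1/n}\,\mathbb E|w|\ge M^{-1/n}\sqrt{n-1}.$$

Next take $\mathcal T_1=\overline{\mathcal E_i}$. By (4) at $x=0$, we have $w\in\overline{\mathcal E_i}\oplus\rho\mathcal B$ with probability above $1/2$. On this event $H(w)\le2\rho$. Since $H$ is $1$-Lipschitz, (P1) gives $\mathbb EH(w)\le2\rho+\mathbb EZ_+\le2\rho+1$. ∎

## 7 Examples

In these examples the input plays no role, and $\mathcal T_k=\mathbb R^n$ for $k<N$.

### 7.1 A high-dimensional integrator

Let $f_k(x,u)=x$, $w\sim\mathcal N(0,\sigma^2I_n)$, $x_0=0$ and $r=\sigma\sqrt{2N\log(2/\varepsilon)}$. Let $\nu_n\sim\sqrt n$ be the median of $|w|/\sigma$. Then $a=\sigma\sqrt N\,\nu_n$ is the median of $|x_N|$.

Take $\mathcal T_N=\rho\mathcal B$. By (10) with $\alpha=1/2$, the underapproximation $\mathrm{Med}(\mathscr T\ominus r)$ contains the origin if $\rho\ge a+2r$. The overapproximation $\mathrm{Med}(\mathscr T\oplus r)$ excludes it if $\rho<a-2r$. The undecided interval has relative width $O(\sqrt{\log(1/\varepsilon)/n})$, uniformly in $N$.

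For comparison, fix $\alpha\in(0,1)$ and let $N$ be even and so large that both probability levels of [1] exceed $1/2$.

- If $x\in\mathrm{Reach}^\flat_0$, then $x+Nv\in\rho\mathcal B$ for all $v\in\mathcal E$. So $\mathcal E$ lies in a ball of radius $\rho/N$, which forces $\rho\ge\sigma N\nu_n$.
- Every admissible $\mathcal O$ contains a pair $\pm v$. Alternating them shows that $0\in\mathrm{Reach}^\sharp_0$ for all $\rho\ge0$.

Combining completed runs of (3), even over all admissible sets, therefore leaves the whole range $0\le\rho<\sqrt N\,a$ undecided. The noise-free reach set contains the origin even for $\rho=0$, so it needs a margin of at least $a\sim\sigma\sqrt{Nn}$.

For a nonconvex target, take the shell $\mathcal T_N=\{x:\big||x|-a\big|\le2r+\sigma\sqrt N\}$. By (P1), $V_0(0;\mathscr T\ominus2r)\ge2\Phi(1)-1>1/2$. Hence $\mathrm{Med}(\mathscr T\ominus r)$ contains the origin and certifies it at level $1-\varepsilon$. For large $n$ the noise-free trajectory misses the shell, so no deflation of the tube lets it certify the origin.

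### 7.2 Where the cancellation fails

*Balance is needed in Theorem 3.* Let $w$ have a positive density and mean zero, and suppose $\langle e,w\rangle$ has median $\delta\ne0$. Changing the sign of $e$, assume $\delta<0$. Take $f_k(x,u)=x$ and $\mathcal T_N=\{\langle e,x\rangle\le0\}$. Then $\mathrm{Med}(\mathscr T)=\{\langle e,x\rangle\le N|\delta|\}$. At a boundary point, the law of large numbers shows that (4) requires $r_N\ge(1-o(1))N|\delta|$.

*The Euclidean norm cannot be replaced by an arbitrary norm.* The map $f(x^1,x^2)=(0,x^2+|x^1|)$ is nonexpansive in the $\ell_1$ norm. Let $w\sim\mathcal N(0,\operatorname{diag}(1,\varsigma^2))$ and $\mathcal T_N=\{x^2\le0\}$. Then
$$\mathrm{Med}(\mathscr T)=\{x^2+|x^1|\le-(N-1)\delta\},$$
where $\delta$ is the median of $w^2+|w^1|$. As $\varsigma\to0$, $\delta$ tends to $\Phi^{-1}(3/4)\approx0.674$, while the mean is $\sqrt{2/\pi}\approx0.798$. For small fixed $\varsigma$, the required margin again grows linearly in $N$.

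## 8 Conclusion

When all disturbance sets are combined at every step, the minimal and maximal recursions of [1] become one recursion. For Lipschitz dynamics with Gaussian noise, its median version approximates the stochastic reach set from both sides with the margin of a scalar linear system, in any dimension. For nonexpansive dynamics, the $\sqrt N$ growth of the margin persists under Assumption 2.

Two questions remain open. The first is whether finite Fisher information can be dropped for symmetric log-concave noise, which would admit uniform disturbances on convex bodies. The second is which set representations can carry out the majority vote efficiently within the tolerance (7).

## References

[1] J. D. Gleason, A. P. Vinod, M. M. K. Oishi, "Lagrangian approximations for stochastic reachability of a target tube," arXiv:1810.07118, 2018.

[2] J. D. Gleason, A. P. Vinod, M. M. K. Oishi, "Underapproximation of reach-avoid sets for discrete-time stochastic systems via Lagrangian methods," arXiv:1704.03555, 2017.

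[3] A. Abate, M. Prandini, J. Lygeros, S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica* 44, 2008.

[4] S. Summers, J. Lygeros, "Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem," *Automatica* 46, 2010.

[5] D. P. Bertsekas, I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica* 7, 1971.

[6] A. P. Vinod, M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," arXiv:1810.05217, 2018.

[7] Z. Liu, S. Jafarpour, Y. Chen, "Safety verification of stochastic systems: A set-erosion approach," arXiv:2410.02107, 2024.

[8] Z. Liu, S. Jafarpour, Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[9] Z. Liu, S. Jafarpour, Y. Chen, "Probabilistic reachability of discrete-time nonlinear stochastic systems," arXiv:2409.09334, 2024.

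[10] G. Matheron, *Random Sets and Integral Geometry*, Wiley, 1975.

[11] P. Maragos, R. W. Schafer, "Morphological filters, Part II: Their relations to median, order-statistic, and stack filters," *IEEE Trans. Acoust. Speech Signal Process.* 35, 1987.

[12] B. Merriman, J. Bence, S. Osher, "Diffusion generated motion by mean curvature," UCLA CAM Report 92-18, 1992.

[13] L. C. Evans, "Convergence of an algorithm for mean curvature motion," *Indiana Univ. Math. J.* 42, 1993.

[14] L. C. Evans, H. M. Soner, P. E. Souganidis, "Phase transitions and generalized motion by mean curvature," *Comm. Pure Appl. Math.* 45, 1992.

[15] A. Ullrich, T. Laux, "Median filter method for mean curvature flow using a random Jacobi algorithm," arXiv:2410.07776, 2024.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[17] J. Kuelbs, W. V. Li, "Some shift inequalities for Gaussian measures," in *High Dimensional Probability*, Birkhäuser, 1998.

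[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.* 22, 1994.

[19] S. G. Bobkov, C. Houdré, "Isoperimetric constants for product probability measures," *Ann. Probab.* 25, 1997.

[20] S. Aida, D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.* 1, 1994.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
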